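# The Edge of Stability of Bootstrapped Reward Shaping Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapped reward shaping (BSRS) uses a multiple $\eta$ of the agent's own value estimate as a shaping potential. Convergence is guaranteed for $-1<\eta<(1-\gamma)/(1+\gamma)$, but the scales that help most in experiments are larger. We ask whether the largest safe scale can be calculated from a complete description of the task, and we show that it cannot even be approximated. Around every real scale between $(1-\gamma)/(1+\gamma)$ and its reciprocal, there is an interval on which no algorithm can distinguish two kinds of 27-state tasks. In the first, BSRS converges from every initialization throughout the interval. In the second, it diverges exponentially from every small initialization throughout the interval. Both ends of this range are sharp.

## Introduction

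Reward shaping is a standard way to speed up reinforcement learning (RL). Its potential-based form preserves optimal policies (Ng, Harada, and Russell 1999), but someone must supply the potential. Adamczyk et al. (2025) remove this burden by using the current state-value estimate, multiplied by a "shape-scale" $\eta$. The design of a function is thereby reduced to the choice of one number.

Their convergence theorem covers only small values of this number. In their grid-world, performance keeps improving until about three times the proven limit, an effect they compare to learning at the edge of stability. One would therefore like a rule that takes a task and returns the scale at which convergence is lost. With a single action, an eigenvalue calculation provides such a rule. Is there one in general?

We prove that there is not. Arbitrarily close to the proven limit, the self-shaped Bellman operator can run any program, with values that grow while the program runs and converge if it stops. The main difficulty is that a simulation tuned to one exact value of $\eta$ says nothing about approximating a threshold. We construct tasks that carry out the same computation for every $\eta$ in an interval whose width does not depend on the program.

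Our contributions are the following:

- We show that no algorithm locates the edge of stability of BSRS to within a fixed positive error, even on tasks with 27 states.
- We determine exactly the real shape-scales at which convergence is decidable.
- We show that the greedy policy can be wrong at every iteration although the fixed point is locally exponentially stable.

## Background

### Reinforcement Learning

Fix a rational discount factor $\gamma\in(0,1)$. A task is a finite Markov decision process (MDP) $\langle\mathcal S,\mathcal A,p,r,\gamma\rangle$ with rational rewards and transition probabilities. Action sets may depend on the state, since repeating actions makes them equal. The optimal value function $V^*$ is the unique fixed point of

$$\mathcal BW(s)=\max_a\big\{r(s,a)+\gamma\,\mathbb E_{s'\sim p}W(s')\big\}.$$

### Potential-Based Reward Shaping

A static potential $\Phi$ changes the reward to $r(s,a)+\gamma\mathbb E_{s'\sim p}\Phi(s')-\Phi(s)$. The optimal policies stay the same, and the Bellman operator becomes

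$$\widetilde{\mathcal B}W=\mathcal B(W+\Phi)-\Phi. \tag{1}$$

Static shaping thus acts as a change of initialization (Wiewiora 2003).

BSRS instead uses the potential $\eta V^{(n)}$ at step $n$, where $V^{(n)}(s)=\max_aQ^{(n)}(s,a)$:

$$Q^{(n+1)}(s,a)=r(s,a)+\gamma(1+\eta)\,\mathbb E_{s'\sim p}V^{(n)}(s')-\eta V^{(n)}(s). \tag{2}$$

We assume $\eta>-1$ throughout and write $\eta_*=(1-\gamma)/(1+\gamma)$.

**Theorem 1 (Adamczyk et al. 2025).** *If $\eta<\eta_*$, then (2) converges from every initial table to $Q^*-\frac{\eta}{1+\eta}V^*$.*

Put $W^{(n)}=(1+\eta)V^{(n)}$. Maximizing (2) over actions gives

$$W^{(n+1)}=F_\eta W^{(n)},\qquad F_\eta=I+(1+\eta)(\mathcal B-I). \tag{3}$$

The only fixed point of $F_\eta$ is $V^*$, and $Q^{(n+1)}$ is an affine function of $W^{(n)}$. Hence BSRS converges exactly when $W^{(n)}\to V^*$. The greedy actions of $Q^{(n+1)}$ are those attaining the maximum in $\mathcal BW^{(n)}$.

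We call $\eta$ *safe* for a task if BSRS converges from every initial table. The task's *edge of stability* $\eta_c$ is the infimum of its unsafe scales.

## Prior Work

Equation (3) is relaxed value iteration (Kushner and Kleinman 1971; Porteus and Totten 1978). Goyal and Grand-Clément (2019, Proposition 3.1) prove its convergence for relaxation factors in $(0,2/(1+\gamma))$, which is the range of Theorem 1. Our results apply to this classical method as well. For ordinary value iteration, Balaji et al. (2019) show that identifying the action chosen at a given horizon is EXPTIME-complete. Varonka and Watanabe (2025) decide several cases of the problem of reaching a given vector exactly.

The closest earlier work is that of Blondel et al. (2001). They prove that global convergence is undecidable for saturated linear systems and for continuous piecewise affine maps, using the mortality theorem of Hooper (1966). Their maps need not have the form (3), and their theorem concerns a single map rather than a parameter interval. The second distinction matters. For example, it is undecidable whether a joint spectral radius is at most one (Blondel and Tsitsiklis 2000), yet that radius can be approximated to any accuracy.

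We borrow three ideas. Storing stacks in real numbers goes back to Moore (1990) and Siegelmann and Sontag (1995). Updating registers in alternating clock phases follows Branicky (1995). Lemma 8 is a version of Hooper's recursive construction, which we prove in the form we need.

## Theory

We first state the main result. We then show which dynamical systems BSRS can contain, build one that runs a program, and derive the consequences for choosing $\eta$.

A *two-counter machine* is a finite program that increments, decrements and tests two nonnegative integer counters, both initially zero. Whether it halts is undecidable (Minsky 1967).

> **Theorem 2.** *Let $\eta_0$ be any real number with $\eta_*<\eta_0<1/\eta_*$. There are rationals $\eta_1<\eta_0<\eta_2$ and an algorithm that converts each two-counter machine into an MDP with 27 states such that:*
>
> *(a) If the machine halts, every $\eta\in(-1,\eta_2]$ is safe.*
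>
> *(b) If it does not halt, then $\|Q^{(n)}\|_\infty$ grows exponentially for every $\eta\in[\eta_1,\eta_2]$ and every initial table with $\|Q^{(0)}\|_\infty\le1$. Moreover, at a designated state, every greedy action is suboptimal for all $n\ge1$.*
>
> *(c) In both cases, the fixed point is locally exponentially stable for every $\eta\in(-1,\eta_2]$.*

### Piecewise Linear Functions

Call a function *PL* if it is given as $g^+-g^-$, where each $g^\pm$ is a maximum of finitely many rational affine functions. Its *size* is the largest absolute coefficient in this representation, including constant terms. Its *size in* a group of variables counts only the coefficients of those variables. For vector-valued functions, take the largest size of a component.

Both notions of size are subadditive under sums, differences, maxima and minima, because

$$\max(g_1^+-g_1^-,\;g_2^+-g_2^-)=\max(g_1^++g_2^-,\;g_2^++g_1^-)-(g_1^-+g_2^-).$$

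We write $f_+=\max(f,0)$ and $\operatorname{clip}(f,g)=\max(-g,\min(f,g))$ for $g\ge0$.

A *region* is a finite union of compact rational polytopes. For a nonempty region $K$, let $h_K\ge0$ be the minimum, over its polytopes, of the largest constraint violation. This function is PL and vanishes exactly on $K$. Also, $h_K(x_n)\to0$ implies $\operatorname{dist}(x_n,K)\to0$. We scale it to have size at most one.

### Embedding a Dynamical System

The range in Theorem 2 is exactly where both of the following are positive:

$$A(\eta)=(1+\gamma)\eta-(1-\gamma),\qquad B(\eta)=(1+\gamma)-(1-\gamma)\eta.$$

In this range, two states can sustain an undamped oscillation with some transition probability left over. We use the spare probability to couple such pairs.

**Lemma 3 (Embedding).** *Let $\eta_b,\rho$ be rational with $0<2\rho\le\min\{A(\eta_b),B(\eta_b)\}$. Let $f:\mathbb R^d\to\mathbb R^d$ be odd and PL, of size at most $\rho/(2d)$. One can compute an MDP with states $s_0$ and $(i,\pm)$, $1\le i\le d$, for which the following hold whenever $t=(1+\eta)/(1+\eta_b)$ lies in $(0,1+\rho/2]$.*

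*(i) The vectors $v_n(i)=\frac{(-1)^n}{2}\big(W^{(n)}(i,+)-W^{(n)}(i,-)\big)$ satisfy*

$$v_{n+1}=\lambda v_n+tf(v_n),\qquad\lambda=2t-1. \tag{4}$$

*(ii) If $v_n\to0$, then BSRS converges. If the origin is locally exponentially stable for (4), so is the fixed point of BSRS.*

*(iii) If $v_n(d)>1$, every greedy action of $Q^{(n+1)}$ at $s_0$ is suboptimal.*

*Proof.* Evaluate $A$ and $B$ at $\eta_b$, and put $\beta=\gamma(1+\eta_b)$. Then $A+B=2\beta$ and $A-B=2(\eta_b-1)$.

Write $-2f_i=g_i^+-g_i^-$ with coefficients bounded by $\rho/d$. State $(i,\sigma)$ has one action for each affine piece $\ell_0+\sum_j\ell_ju_j$ of $g_i^\sigma$. Its reward is $\ell_0/(1+\eta_b)$, and its probability of moving to $(j,\sigma')$ is

$$\frac1\beta\left[\frac{A-\rho}{2}\mathbf 1_{(j,\sigma')=(i,\sigma)}+\frac{B-\rho}{2}\mathbf 1_{(j,\sigma')=(i,-\sigma)}+\frac{\rho}{2d}+\frac{\sigma'\ell_j}{2}\right].$$

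These numbers are nonnegative and sum to one.

State $s_0$ has three actions, each staying at $s_0$ with probability $1-\rho/\beta$. The first two have reward zero and otherwise move to $(d,+)$ and $(d,-)$, respectively. The third has reward $\gamma\rho/\beta$ and otherwise moves to these two states with equal probability.

Write $W(i,\sigma)=m_i+\sigma u_i$, and let $\bar m$ be the mean of the $m_i$. Substitution in (3) gives

$$\begin{aligned}F_{\eta_b}W(i,\sigma)&=-\sigma u_i+(B-1-\rho)m_i+\rho\bar m+g_i^\sigma(u),\\ F_{\eta_b}W(s_0)&=(B-1-\rho)W(s_0)+\rho m_d+\rho\max\{u_d,-u_d,1\}.\end{aligned}$$

Since $F_\eta=(1-t)I+tF_{\eta_b}$, the update of $u$ is $-\lambda u-tf(u)$. Oddness of $f$ gives (i).

The update of $m$ is a linear map of $m$ plus a Lipschitz function of $u$. The linear map has eigenvalues among $1-t(2-B)$ and $1-t(2-B+\rho)$. The latter number is also the coefficient of $W(s_0)$ in its own update. Both lie in $(-1,1)$, since $2\rho\le B<2$ and $t(2-\rho)<2$. This proves (ii).

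As $f(0)=0$, an orbit with $u=0$ keeps this property and converges. So $u=0$ at $V^*$, and only the third action is optimal at $s_0$. That action is not greedy when $|u_d|>1$, which proves (iii). ∎

### Computing at Every Scale in an Interval

The next lemma provides a simulation that works for a whole interval of step lengths $\tau$. Its proof is in the Appendix.

**Lemma 4 (Simulation).** *For every rational $\kappa>0$ there is $\delta>0$ with the following property. From a two-counter machine and a rational $\bar\epsilon\in(0,1)$, one can compute:*

- *a rational $\epsilon\in(0,\bar\epsilon]$;*
- *PL functions $\varphi:\mathbb R^{11}\to\mathbb R^{11}$ and $e:\mathbb R^{11}\to[0,\epsilon]$ of size at most $\kappa$;*
- *regions $K_0\subseteq K\subseteq[-1,1]^{11}$, where $K_0$ has nonempty interior and $e\in\{0,\epsilon\}$ on $K$.*

*For every $\tau\in[1-\delta,1]$, the map*

$$G_\tau(x)=\frac{x+\tau\varphi(x)}{1-\tau e(x)}$$

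*behaves as follows. If the machine halts, no orbit stays in $K$ forever. Otherwise, every orbit starting in $K_0$ does.*

The denominator is what permits an interval of step lengths. The maps

$$R\mapsto R+\tau\epsilon(a-R),\qquad R\mapsto\frac{R-\tau\epsilon a}{1-\tau\epsilon} \tag{5}$$

are exact inverses for every $\tau$, so they can push and pop a stack without accumulating error.

BSRS cannot divide, so we store $x$ as a ratio $X/z$. One further coordinate $y$ keeps a permanent record of departures from $K$, through the ratio $z/y$.

*Proof of Theorem 2.*

**Parameters.** Choose a rational $\rho\in(0,1)$ with $2\rho\le\min\{A,B\}$ on a neighborhood of $\eta_0$. Put $\kappa=\rho/3000$ and take $\delta$ from Lemma 4. Choose rationals $\eta_b<\eta_1<\eta_0<\eta_2$ in that neighborhood such that $t_i=(1+\eta_i)/(1+\eta_b)$ satisfy

$$1<t_1<t_2\le1+\min\{\delta,\kappa/24\}.$$

These choices do not depend on the machine. For $t\in[1,t_2]$, the number $\tau=t/\lambda$ lies in $[1-\delta,1]$. We also have

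$$|\lambda-tk|<1\qquad\text{for }0<t\le t_2,\quad\kappa/12\le k\le2\kappa, \tag{6}$$

because $0<t(2-k)<2$.

**The map.** Apply Lemma 4 with $\bar\epsilon=t_1-1\le\kappa$. For a PL function $g(x)$, define $\hat g(X,z)$ by multiplying every constant term by $z$. Then $\hat g(X,z)=zg(X/z)$ for $z>0$, and the size is unchanged.

For $v=(X,y,z)\in\mathbb R^{13}$, put

$$h=\max\{0,\ \hat h_K,\ y-2z,\ z-2y,\ 1-z\},$$

$$D=\min\{\hat e_+,\kappa z_+\},\qquad D'=\big(2D-\epsilon(2z-y)_+\big)_+,$$

$$f^0(v)=\Big(\operatorname{clip}(\hat\varphi+\kappa X,\,25\kappa z_+),\ \ \tfrac\kappa6(y-h)_+-D',\ \ \kappa(z-h)_+-D\Big),$$

$$f(v)=-\big(\kappa X,\tfrac\kappa6y,\kappa z\big)+f^0(v)-f^0(-v).$$

The size of $f^0$ is at most $52\kappa$. Thus $f$ is odd and has size at most $105\kappa\le\rho/26$, so Lemma 3 gives an MDP with 27 states.

Since $(y-h)_+\le2z_+$, we have $\|f^0(v)\|_\infty\le25\kappa z_+$. By (6), the coordinates $X$ and $y$ therefore follow stable linear recursions with inputs of order $|z|$. In particular, $z_n\to0$ implies $v_n\to0$.

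The set $z=0$ is invariant, and by oddness it suffices to describe a step with $z>0$. Write $x=X/z$ and $e=e(x)$, so that $D=ez$. Then (4) gives

$$z'=(\lambda-t\kappa\alpha-te)z,\qquad\alpha=\min\{1,h/z\}. \tag{7}$$

Considering $y\ge2z$ and $y<2z$ separately shows that $0\le D'\le ey_+$. The upper bound is attained when $e\in\{0,\epsilon\}$ and $0\le y\le2z$. For $y>0$, we obtain

$$y'=\big(\lambda-\tfrac{t\kappa}{6}\alpha'-te'\big)y,\qquad\alpha'=\min\{1,h/y\},\quad e'=D'/y\le e. \tag{8}$$

Finally, the size bound gives $\|\varphi(x)+\kappa x\|_\infty\le25\kappa$ on $[-1,1]^{11}$. So the clip has no effect when $x\in K$.

**Part (c).** If $0<z\le1/2$, then $h\ge z$ and $\alpha=1$. By (6), (7) and oddness, $|z|$ contracts geometrically whenever $|z|\le1/2$. The origin is therefore locally exponentially stable, and Lemma 3(ii) applies.

**Part (a).** Suppose the machine halts. We show that $z_n\to0$ on every orbit.

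If $t<1$, the multiplier in (7) lies in $[\lambda-2t\kappa,\lambda]\subset(-1,1)$, and we are done. Let $1\le t\le t_2$. The multipliers in (7) and (8) are now positive, and we may assume $z_n>0$ for all $n$.

If $y\le0$, then $y'=(\lambda-t\kappa/6)y\le0$ and $h\ge z$. Hence $\alpha=1$ forever, and $z_n\to0$.

Otherwise $y_n>0$ for all $n$. From $z\le h+2y\le3\max\{h,y\}$ we get $\alpha'\le3\alpha$. The multiplier of $y$ thus exceeds that of $z$ by at least $t\kappa\alpha/2$, and it is at most $\lambda\le2t$. Consequently,

$$\frac{z_{n+1}}{y_{n+1}}\le\Big(1-\frac{\kappa\alpha_n}{4}\Big)\frac{z_n}{y_n}. \tag{9}$$

We claim that $\sum_n\alpha_n=\infty$. If not, then $\alpha_n\to0$, so $h_K(x_n)\to0$ and $x_n$ approaches $K$. Moreover,

$$x_{n+1}=\frac{(\lambda-t\kappa)x_n+t\operatorname{clip}\big(\varphi(x_n)+\kappa x_n,\,25\kappa\big)}{\lambda-t\kappa\alpha_n-te(x_n)}. \tag{10}$$

The limit points of $(x_n)$ form a nonempty subset of $K$. By (10), $G_\tau$ maps this set into itself. This contradicts Lemma 4 and proves the claim.

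Now (9) gives $z_n/y_n\to0$. Eventually $h\ge y-2z\ge y/2$, so $\alpha'\ge1/2$. By (6) and (8), $y_n\to0$, and hence $z_n\to0$.

**Part (b).** Suppose the machine does not halt, and let $t\in[t_1,t_2]$. Consider an initial point with

$$x_0\in K_0,\qquad\tfrac12\le y_0/z_0\le2,\qquad z_0>1. \tag{11}$$

By induction using (7), (8), (10) and Lemma 4, at every step we have $h=0$, $x_{n+1}=G_\tau(x_n)\in K$, and $y_{n+1}/z_{n+1}=y_0/z_0$. Each step multiplies $z$ by at least

$$\lambda-t\epsilon\ge(1+\epsilon)(2-\epsilon)-1>1.$$

The values grow exponentially, and Lemma 3(iii) applies at every step.

It remains to move these initial points to the zero table. Pick a rational interior point $x^\circ$ of $K_0$, and let $v^\circ=Z(x^\circ,1,1)$. Take the integer $Z$ so large that every point within sup-distance $1+\eta_2$ of $v^\circ$ satisfies (11). Shape the MDP with the static potential

$$\Phi(i,\pm)=\pm v^\circ(i),\qquad\Phi(s_0)=0.$$

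By (1), this translates all orbits of (3) and preserves their greedy actions, so (a) and (c) are unaffected. Every table with $\|Q^{(0)}\|_\infty\le1$ now corresponds to a point satisfying (11). ∎

### Consequences for Choosing the Shape-Scale

**Corollary 5 (Inapproximability).** *There is $\Delta>0$, depending only on $\gamma$, such that no algorithm computes $\eta_c$ to within $\Delta$ on all MDPs with 27 states.*

*Proof.* Apply Theorem 2 with $\eta_0=1$ and put $\Delta=(\eta_2-\eta_1)/3$. If the machine halts, then $\eta_c\ge\eta_2$. Otherwise $\eta_c\le\eta_1$. Such an algorithm would decide halting. ∎

The same proof applies if the edge is defined using only the zero table, using a random table with entries in $[-1,1]$, or ignoring a null set of unsafe scales.

**Proposition 6 (Exact Range).** *Fix a real $\eta>-1$. The problem of deciding whether $\eta$ is safe for a given MDP is undecidable if and only if*

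$$\frac{1-\gamma}{1+\gamma}<\eta<\frac{1+\gamma}{1-\gamma}.$$

*Proof.* Theorem 2 covers this range. For $\eta<\eta_*$, the answer is always yes by Theorem 1.

For $\eta\ge1/\eta_*$, the answer is always no. Indeed, $F_\eta$ multiplies a constant perturbation of $V^*$ by $1-(1+\eta)(1-\gamma)\le-1$.

At $\eta=\eta_*$, the map $F_\eta$ is nonexpansive in the sup-norm and has a fixed point, so its orbits are bounded. Every bounded orbit of a sup-norm nonexpansive map on $\mathbb R^m$ converges to a periodic orbit of period at most $\max_k2^k\binom mk\le3^m$ (see Lemmens and Scheutzow 2005). Safety therefore means that $V^*$ is the only periodic point of period at most $3^{|\mathcal S|}$. This is a sentence of linear real arithmetic with rational coefficients, so it is decidable. ∎

**Remark 7.** Very large values do not certify divergence. Fix a rational $\eta$ in the range above. No computable function of the MDP bounds $\sup_n\|Q^{(n)}\|_\infty$, starting from zero, on all 27-state tasks for which $\eta$ is safe. Otherwise we could decide halting by running the machine and BSRS side by side until the machine halts or the bound is exceeded.

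## Discussion

The bound of Adamczyk et al. marks the point beyond which convergence of BSRS becomes undecidable. Sufficient conditions for larger scales remain possible, but no computable condition can track the true edge to arbitrary accuracy on all tasks. Local analysis does not help, since the fixed point is stable in both cases of Theorem 2.

The result concerns the tabular operator (2) with a constant shape-scale and exact arithmetic. It makes no claim about sampled updates or deep networks. The transition probabilities are specially chosen, the number of actions grows with the program, and our interval is narrow. Normalizing the rewards to $[-1,1]$ shrinks the ball of initial tables in part (b).

It remains open whether the edge is computable for deterministic tasks or for tasks with two actions. It would also be useful to know the smallest error with which it can be approximated in general.

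## Appendix: Proofs

### A Machine That Halts from Every Configuration

A *stack machine* has finitely many control states and four stacks $S_0,\dots,S_3$, each holding an infinite word over a finite alphabet. Each step reads the tuple consisting of the four top symbols and the control state. It then either halts, or updates the control state and performs at most one push or pop.

**Lemma 8.** *From a two-counter machine one can compute a stack machine with the following properties. If the counter machine halts, the stack machine halts from every configuration. Otherwise, from its start state with a symbol $\bot$ on top of each stack, it runs forever without popping those four symbols.*

*Proof.* One symbol is a *token*. All others, including $\bot$, are *markers*. The *height* of a stack is the number of tokens above its first marker, possibly infinite. The heights of $S_2,S_3$ represent the counters, and the control state stores the counter machine's program location.

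For $i\in\{0,1\}$ and $j=1-i$, define the routine $\mathrm{RUN}(i)$:

1. Push markers on $S_2,S_3$. Push on $S_j$ a marker recording the call site and the program location. Reset the program location.
2. While $S_i$ has a token on top: pop it, call $\mathrm{RUN}(j)$, push a token on $S_j$, and execute one step of the counter machine. Halt if the counter machine halts.
3. While $S_j$ has a token on top: pop it, call $\mathrm{RUN}(j)$, push a token on $S_i$, and decrement each nonzero counter.
4. Pop $S_2,S_3,S_j$. If the symbol from $S_j$ records a site that calls $\mathrm{RUN}(i)$, restore the program location and return there. Otherwise halt.

The main loop repeatedly pushes a token on $S_0$ and calls $\mathrm{RUN}(0)$. Every control state is a point of this program.

Let $T\in\{1,2,\dots,\infty\}$ be the counter machine's halting time. Define the height of a call to $\mathrm{RUN}(i)$ as the height of $S_i$ on entry.

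By induction, a call of finite height $n<T$ returns with the stacks and program location restored, and pops no earlier marker. Indeed, its nested calls have heights $0,\dots,n-1$ in line 2 and $n-1,\dots,0$ in line 3. The counters are at most $n$ after line 2, so line 3 clears them. This proves the lemma when $T=\infty$.

Let $T<\infty$. A call of height at least $T$ halts during the $T$-th pass through line 2. Suppose some run is infinite. Every call begun during that run then has height below $T$ and no net effect, so we may skip over these calls.

The remaining execution cannot stay in line 2 or the main loop, where call heights increase. It cannot stay in line 3, where they are finite and decrease. It must therefore execute line 4 infinitely often, returning each time to line 2 or 3.

At the $k$-th such return, say from $\mathrm{RUN}(i)$, let $n_k$ be the height of $S_i$. The caller is $\mathrm{RUN}(j)$. Before its own return, it moves these tokens and at least one more onto $S_j$, so $n_{k+1}\ge n_k+1$. If $n_k\ge1$, it also begins a call of height at least $n_k-1$, so $n_k\le T$. These inequalities cannot hold for all $k$. ∎

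### A Clock

**Lemma 9.** *For every $N\ge3$, one can compute a PL map $\psi:\mathbb R^2\to\mathbb R^2$ of size at most $7/N$ in its variables, and disjoint rational polygons $C_0,\dots,C_{N-1}\subset[-2,2]^2$, such that $c+\psi(c)$ is interior to $C_{k+1}$ whenever $c\in C_k$. Indices are taken modulo $N$.*

*Proof.* For disjoint regions $E,E'$, the *cutoff* $(1-Hh_E)_+$ equals one on $E$ and zero on $E'$ once $H$ is large.

Surround the $N$-th roots of unity by small disjoint rational squares. Let $\chi_k$ be a cutoff equal to one on the $k$-th square and zero on the others. Choose rational points $c_k$ close to the roots. Choose a rational matrix $U$, of Euclidean operator norm less than one, close to the rotation by $2\pi/N$. Set

$$\psi(c)=(U-I)c+\sum_k\chi_k(c)\,(c_{k+1}-Uc_k).$$

As the approximations improve, the size of the sum tends to zero, and the size of the first term tends to at most $2\pi/N<7/N$.

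On the $k$-th square, $c+\psi(c)=c_{k+1}+U(c-c_k)$. Take $C_k=c_k+C$, where the rational polygon $C$ approximates a small centered disc so closely that $UC\subset\operatorname{int}C$. ∎

### Proof of Lemma 4

The point $x=(b,\omega,c,R)$ consists of a fast clock $b\in\mathbb R^2$, a probe $\omega\in\mathbb R$, a slow clock $c\in\mathbb R^2$, and six registers $R_0,\dots,R_5$. Only the fast clock determines $\delta$. The probe measures $\tau$, which lets the slow clock keep exact time however long its period is.

We define PL functions by cases on disjoint regions, by summing terms $\operatorname{clip}(g,H\chi)$ with cutoffs $\chi$ and large $H$. If the cases do not involve a group of variables, the size in that group is at most the sum of the sizes of the functions $g$ in that group.

**Fast clock.** Take $\psi$ and $C_k$ from Lemma 9 with $7/N\le\kappa$. Rescale the plane so that the constant terms of $\psi$ are also at most $\kappa$ in absolute value and the polygons lie in $[-1,1]^2$. By compactness, there is a rational $\delta\in(0,1/4]$ such that

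$$\frac{b+\tau\psi(b)}{1-\tau e}\in C_{k+1}\qquad\text{for }b\in C_k,\quad\tau\in[1-\delta,1],\quad0\le e\le\delta.$$

This $\delta$ depends only on $\kappa$. The $b$-component of $\varphi$ is $\psi(b)$. We set $e=\epsilon\chi(b)$, where the cutoff $\chi$ is one on $C_0$ and zero on the other polygons. The number $\epsilon\le\min\{\delta,\bar\epsilon\}$ is chosen below.

**Registers.** Take the stack machine of Lemma 8. Number its symbols, control states and tuples by integers in $\{0,\dots,M\}$, giving $\bot$ and the start state the number zero. Put $J=[-1,M+1]$. A register *shows* $a$ if it is within $1/4$ of $a$.

Registers $R_0,\dots,R_3$ hold the stacks, $R_4$ holds the control state, and $R_5$ holds the tuple last read. Define PL maps $\phi_1,\phi_2,\phi_3$ by the following cases in $J^6$, with unmentioned components zero.

1. If $R_0,\dots,R_4$ show the tuple numbered $a$, component 5 of $\phi_1$ is $a-R_5$.
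2. If $R_5$ shows a nonhalting tuple with next state $q$, component 4 of $\phi_2$ is $q-R_4$. If its instruction pushes $a$ on stack $i$, component $i$ is $a-R_i$.
3. If $R_5$ shows a nonhalting tuple whose instruction pops $a$ from stack $i$, component $i$ of $\phi_3$ is $R_i-a$. For the other nonhalting tuples, $\phi_3=0$.

These maps depend only on the machine.

**Slow clock.** Given $\epsilon$, choose $L$ with $7/(3L)\le\epsilon$ and $(1-\epsilon/2)^L(M+1)\le1/4$. Take $\psi'$ and $C'_0,\dots,C'_{3L-1}$ from Lemma 9. The first, middle and last $L$ polygons form *phases* 1, 2 and 3.

For $\omega\in[1/2,2]$, we approximate $\psi'(c)/\omega$ by

$$\tilde\psi(c,\omega)=\frac1n\sum_{j=1}^{2n}\operatorname{clip}\big(\psi'(c),H\chi_j(\omega)\big).$$

Here $H$ bounds $\|\psi'\|_\infty$ on $[-2,2]^2$. The cutoff $\chi_j$ is one when $1/\omega\ge j/n$ and zero when $1/\omega\le(j-1)/n$. The error is at most $H/n$ in each component, while the size in $c$ is at most $2\epsilon$ for every $n$.

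Choose $n$ large and a rational $\xi\in(0,1/4]$ small enough that, for all $\tau\in[1-\delta,1]$,

$$c+\tau\tilde\psi(c,\omega)\in C'_{k+1}\qquad\text{for }c\in C'_k,\quad|\omega-\tau|\le\xi. \tag{12}$$

**The remaining components.** For $w=(\omega,c,R)\in[-2,2]^3\times J^6$, define the $w$-component of $\varphi$ as follows.

| Fast clock | $w$-component of $\varphi$ |
|---|---|
| $C_0$ | $-\epsilon w+(0,0,\epsilon\phi_3)$ in phase 3, and $-\epsilon w$ in phases 1 and 2 |
| $C_1$ | $(1,0,\epsilon\phi_j)$ in phase $j\in\{1,2\}$, and $(1,0,0)$ in phase 3 |
| $C_2$ | $(-1,\tilde\psi,0)$ |
| Other polygons | $0$ |

Order the blocks as $b,\omega,c,R$. Each component depends only on its own block and earlier blocks, and its cases in the table involve only earlier blocks. The size of each $w$-component in its own block is therefore at most $\epsilon$ times a constant depending only on the machine. Choose $\epsilon$ so that these sizes, and the size of $e$, are at most $\kappa$.

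Let $K$ consist of the points satisfying the following conditions.

- We have $b\in\bigcup_kC_k$ and $w\in[-2,2]^3\times J^6$.
- If $b\in C_0$, then $|\omega|\le\xi$ and $c\in\bigcup_kC'_k$.
- If $b\in C_0$ and $c\in C'_0$, then $R_0,\dots,R_4$ show a nonhalting tuple.

Let $K_0\subseteq K$ be given by $b\in C_0$, $|\omega|\le\xi$, $c\in C'_0$ and $\|R\|_\infty\le(1-\epsilon)^L$.

**One machine step.** Consider one revolution of the fast clock within $K$, starting from $C_0$.

At $C_0$, the term $-\epsilon w$ cancels the denominator of $G_\tau$. Thus $w$ is unchanged, except that a register being popped undergoes the second map in (5). At $C_1$, each register being written undergoes the first map in (5), and the probe increases by $\tau$. At $C_2$, the slow clock advances by (12), and the probe returns to its original value.

Each phase therefore applies the relevant map exactly $L$ times. With $\theta=(1-\tau\epsilon)^L$, the results are

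$$\operatorname{push}_a(R)=a+\theta(R-a),\qquad\operatorname{pop}_a=\operatorname{push}_a^{-1}.$$

For $R\in J$, the value $\operatorname{push}_a(R)$ shows $a$, and all intermediate values lie in $J$. The registers that select the case in a phase do not change during that phase. Hence one revolution of the slow clock records the current tuple and executes its instruction.

**If the counter machine does not halt.** Start in $K_0$. Since $\theta\ge(1-\epsilon)^L$, each register initially lies in $\operatorname{push}_0(J)$ and shows zero.

By induction on machine steps, each stack register is obtained from its initial value by pushing the symbols currently above $\bot$. The initial $\bot$ is never popped, so every pop exactly retraces an earlier push. The registers stay in $J$, and they show the correct nonhalting tuple at the start of each slow revolution. The orbit stays in $K$.

**If the counter machine halts.** Decode a real number recursively as an infinite word. Set $\operatorname{word}(R)=a\,\operatorname{word}(\operatorname{pop}_aR)$ if $R$ shows a symbol $a$, and $\operatorname{word}(R)=000\cdots$ otherwise. Popping the shown symbol deletes the first letter. For $R\in J$, pushing $a$ prepends $a$.

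An orbit that stays in $K$ eventually reaches $b\in C_0$, $c\in C'_0$. From then on, each slow revolution performs one nonhalting step on the decoded configuration. This contradicts Lemma 8.

**Rescaling.** Finally, multiply the blocks $\omega,c,R$ by positive rational factors, chosen in that order. This change of variables preserves the form of $G_\tau$, the function $e$, and each component's size in its own block. The component's other coefficients, including its constant terms, shrink in proportion to its block's factor. Successively small factors therefore give $\varphi$ size at most $\kappa$ and put $K$ inside $[-1,1]^{11}$.

Every choice above is explicit or is found by searching for rationals that satisfy a decidable condition of real arithmetic. The construction is therefore effective. ∎
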